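# Cancel While You Count

Claude

*Autonomous unpublished manuscript*

## Sharp Asymptotic Arcsine Laws for Drift Rejection and Quantum Counting

### Abstract

Polynomials on the grid $\{0,\dots,n\}$ limit two kinds of experiment. In drift rejection they are the nuisance. In quantum counting they are the output probabilities. We find the limit of both near a point $a$ with $\min(a,n-a)\to\infty$. Put $\rho=\sqrt{a(n-a)}$ and $\omega=2\arcsin\alpha$, where $0<\alpha<1$.

For known gain and a fixed polarity pattern with finitely many reversals, drift of degree $2\alpha\rho$ is asymptotically as harmful as drift band-limited to $\omega$. At fixed positive prices and fixed noise amplification above one, a least-cost programme against degree $d$ makes $\Theta(d^{1/3})$ reversals.

The main theorem shows that the same $\omega$ governs counting. The limiting output laws of quantum algorithms with $\alpha\rho$ queries and finitely many outcomes, at counts a bounded distance from $a$, are exactly the nonnegative partitions of unity of bandwidth $\omega$. Amplitude estimation reaches only $2\alpha$. Consequently the best worst-case probability of counting $n$ bits exactly with $\alpha n/2$ queries tends to $(\arcsin\alpha)/\pi$. We characterize the leading constant for majority at every fixed error. Allowing an arbitrarily small change of error, we do so for every total symmetric Boolean function with a transition far from both ends. Listing all $a$ marked items, for $1\ll a\ll n$, has a sharp threshold at $\sqrt{an}$ queries.

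**Keywords:** experimental design; nuisance rejection; discrete orthogonal polynomials; quantum counting; symmetric functions.

## 1 A bound on drift points to a faster experiment

An instrument reads a signal whose sign it can reverse, on top of an unknown polynomial drift. Boucher's *Out-Learn* [1] shows that one number decides what it can learn: the uniform distance $\kappa$ from its sign pattern to the polynomials of degree $d$ on the time grid. That paper finds good patterns by enumeration, which becomes infeasible when $d$ grows with the grid.

In that regime a bounded polynomial can oscillate near $a$ at frequency $2\arcsin(d/2\rho)$. If it were bounded between the grid points as well, Bernstein's inequality would allow only $d/\rho$.

The excess raises a question about another experiment made of sign reversals. A quantum algorithm that queries $n$ bits $q$ times has averaged output probabilities that are bounded polynomials of degree $2q$ in the number of ones [4]. Amplitude estimation [6] attains only the Bernstein frequency. We construct an experiment that uses the whole excess, and we identify everything it can report in the limit.

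> Remove the part of the input that cancels while measuring the part that remains.

### 1.1 One triangle that explains the answer

Suppose the input has about $a$ ones and $b=n-a$ zeros. Deleting $j$ unequal pairs changes the count by a known amount. Put $\rho_j=\sqrt{(a-j)(b-j)}$. On the remaining input, one Grover step acquires phase $1/\rho_j$ for each additional one.

Regard $\rho_j$ as a radius and the accumulated phase per unit count as a polar angle. We prove that a query moves this point through unit Euclidean distance on average, in a direction we choose. Amplitude estimation follows the circle of radius $\rho$ and gains angle $q/\rho$. A straight segment of length $q$ gains $\arcsin(q/\rho)$, because it is one leg of a right triangle with hypotenuse $\rho$.

*Table 1: Limiting worst-case probability of reporting the exact count with $\alpha n/2$ queries.*

| $\alpha$ | $1/2$ | $1/\sqrt2$ | $\sqrt3/2$ | $\alpha\uparrow1$ |
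|---|---|---|---|---|
| Ceiling $\alpha/\pi$ for Grover rotations alone, rounded | 0.159 | 0.225 | 0.276 | 0.318 |
| Optimum over all algorithms | $1/6$ | $1/4$ | $1/3$ | $1/2$ |

### 1.2 What is added to the known results

The quantum query complexity of symmetric functions has long been known up to constant factors [4, 5, 18]. Deng and coauthors [7] recently showed that exact counting at small fixed error takes $n/2+\Theta(n^{1/3})$ queries. Their algorithm makes the radial motion in our triangle.

We treat budgets below that threshold. The new steps are moving in radius and angle at once without losing coherence, and a converse valid for every algorithm. Section 3 treats drift. Sections 4 and 5 prove the counting law, and Section 6 derives sharp query costs from it.

## 2 Two experiments and their common scale

### 2.1 Rejecting drift

At integer slots we read $y_t=g\sigma_ts+p(t)+e_t$. The gain $g>0$ is known, $\sigma_t=\pm1$, $\deg p\le d$ and $|e_t|\le\eta$. A *contrast* is a weight vector orthogonal to all such $p$. By duality,

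$$\kappa=\min_p\max_t|\sigma_t-p(t)|=\max\{w\cdot\sigma: w\text{ a contrast},\ \|w\|_1\le1\}.$$

For $|s|\le s_0$, the minimax error is $\min\{s_0,\eta/(g\kappa)\}$, so $1/\kappa$ is the noise amplification [1, Theorem 3.1].

A programme pays $c_{\rm read}$ per reading, $c_{\rm switch}$ per reversal and $c_{\rm time}$ times its last slot. If $\kappa>0$, it can be thinned to $d+2$ readings without changing $\kappa$ or raising the cost [1, Theorem 4.1].

### 2.2 Counting by queries

Let $x\in\{0,1\}^n$ have $|x|$ ones. A query multiplies each basis state by $1$ or by $(-1)^{x_i}$, where $i$ is an index attached to that state. Input-independent operations are free. Write $Q_\varepsilon$ for the least number of queries giving error at most $\varepsilon$ on every allowed input, and $(t)_j=t(t-1)\cdots(t-j+1)$. We use three published facts.

**(Q1)** If $q\le n/2$, the probability of any outcome of a $q$-query algorithm, averaged over $|x|=t$, equals $\sum_{j\le q}(t)_j(n-t)_js_j(t)$. Each $s_j$ is a sum of squares of real polynomials of degree at most $q-j$. This combines the degree bound on amplitudes [4] with Blekherman's theorem [9, Theorem 2.4].

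**(Q2)** For $k\ge2$, $M$ queries estimate $t=|x|$ to within $2\pi k\sqrt{t(n-t)}/M+\pi^2k^2n/M^2$, except with probability at most $1/(2k-2)$ [6, Theorems 12 and 13].

**(Q3)** If $|x|\le k$, all ones can be found with certainty in $O(\sqrt{kn})$ queries [10].

### 2.3 The limiting objects

Limits are taken along sequences with $\min(a,b)\to\infty$, where $b=n-a$ and $\rho=\sqrt{ab}$. After reflecting the grid or complementing the input, we may assume $a\le b$ in Sections 3–5. Write $\operatorname{sinc}z=(\sin z)/z$.

Let $B_\omega$ consist of the entire functions of exponential type at most $\omega$ that are real and bounded on $\mathbb R$. Their spectrum lies in $[-\omega,\omega]$. The following facts are classical [11].

**(B1)** If $F_k\in B_{\omega_k}$ are uniformly bounded on $\mathbb R$ and $\omega_k\to\omega$, a subsequence converges locally uniformly to a member of $B_\omega$.

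**(B2)** Every $F\in B_\omega$ satisfies $F'^2+\omega^2F^2\le\omega^2\|F\|_\infty^2$ on $\mathbb R$.

**(B3)** If $\omega<\pi$, then $\|F\|_\infty\le C_\omega\sup_{\mathbb Z}|F|$, and $F=0$ whenever it vanishes on a half-line of integers. A member of $B_\pi$ vanishing on $\mathbb Z$ is a multiple of $\sin\pi z$.

An *$\omega$-response* is a finite family $F_y\in B_\omega$ with $F_y\ge0$ and $\sum_yF_y=1$ on the whole real line.

## 3 One operator sets the resolution

### 3.1 Localize, then read off the frequencies

**Lemma 3.1 (Window).** *For $\delta>0$ there are polynomials $W=W_n$ of degree at most $4\delta\rho$ such that $0\le W(a+u)\le C_\delta/(1+u^2)$ on the grid, and $W(a+u)\to k_\delta(u):=\operatorname{sinc}^4(\delta u)$ for each integer $u$.*

*Proof.* Put $\theta(t)=\arccos(1-2t/n)$, $N=\lfloor\delta\rho\rfloor$ and

$$E(y)=\frac{\sin((N+\frac12)y)}{(2N+1)\sin(y/2)},\qquad W(t)=E(\theta(t)-\theta(a))^4+E(\theta(t)+\theta(a))^4 .$$

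This is an even trigonometric polynomial in $\theta(t)$, hence a polynomial in $t$ of degree at most $4N$.

We have $\theta'(t)=(t(n-t))^{-1/2}$. For $u\ne0$ and $t$ between $a$ and $a+u$, also $t(n-t)\le2\rho^2|u|$. Thus $\rho|\theta(a+u)-\theta(a)|\ge\sqrt{|u|/2}$, and $\rho(\theta(a+u)-\theta(a))\to u$ for fixed $u$.

The distance from $\theta(t)+\theta(a)$ to $2\pi\mathbb Z$ is at least $|\theta(t)-\theta(a)|$. It is also at least $\theta(a)\ge a/\rho$. Both claims now follow from $|E(y)|\le\min\{1,\pi/((2N+1)\operatorname{dist}(y,2\pi\mathbb Z))\}$. $\square$

For $0\le j\le n/2$, let $\mathcal H_j(D)$ be the space of sequences $\sqrt{(t)_j(n-t)_j}\,r(t)$ on the grid with $\deg r\le D-j$. Extend them by zero to $\mathbb Z$. On $j\le t\le n-j$, consider the Hahn operator

$$(t+1)(n-t-j)\,[r(t)-r(t+1)]+(t-j)(n-t+1)\,[r(t)-r(t-1)]+j(j+1)\,r(t).$$

It is symmetric for the weight $(t)_j(n-t)_j$. It maps $t^i$ to $(i+j)(i+j+1)t^i$ plus lower terms. Conjugating by the square root of the weight gives a symmetric tridiagonal matrix with entries

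$$M_j(t,t)=t(n-t)+(t-j)(n-t-j)+n-j,$$
$$M_j(t,t+1)=-\sqrt{(t+1)(n-t)(t+1-j)(n-t-j)}.$$

Its eigenvalues are $l(l+1)$ for $j\le l\le n-j$, and the eigenvectors with $l\le D$ span $\mathcal H_j(D)$. Let $M_j$ act as multiplication by $\rho^2$ at all other integers.

Put $\rho_j=\sqrt{(a-j)_+(b-j)}$ and $\lambda_j=\rho_j/\rho$, and let $S$ be the shift. On any fixed window around $a$, uniformly in $j$, the entries of $M_j/\rho^2$ differ by $o(1)$ from those of

$$N_j=1+\lambda_j^2-\lambda_j(S+S^{-1}),\qquad\text{whose symbol is }|e^{i\xi}-\lambda_j|^2. \tag{1}$$

From here on, sequences are recentred at $a$.

**Lemma 3.2 (Frequency cutoff).**

*(i) Let $\limsup D/\rho<\beta$. Let $v=v_n$ be a vector-valued sequence with each component in some $\mathcal H_j(D)$ and $\|v(u)\|\le C/(1+u^2)$. Suppose $|e^{i\xi}-\lambda_j|\ge\beta$ on $\Xi\subset[-\pi,\pi]$ for every $j$ that occurs. Then $\int_\Xi\|\hat v\|^2\to0$.*

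*(ii) Let $d/2\rho\to\alpha\in(0,1)$ and $\omega=2\arcsin\alpha$. If $w$ is a pointwise limit of contrasts with $\|w_n\|_1\le1$, then $\sum_uw(u)F(u)=0$ for all $F\in B_\omega$.*

*Proof.* (i) Choose $\beta_0$ with $\limsup D/\rho<\beta_0<\beta$, fix an integer $r$, and apply the operators componentwise. On $|u|\le R$, (1) gives $N^rv=(M/\rho^2)^rv+o(1)$, which has norm at most $\beta_0^{2r}\|v\|_2+o(1)$. Outside this window, the norm of $N^rv$ is at most $4^r$ times the norm of $v$ on $|u|>R-r$.

Let $n\to\infty$ and then $R\to\infty$. We obtain $\limsup\|N^rv\|_2\le C'\beta_0^{2r}$, with $C'$ independent of $r$. Parseval's identity gives $\limsup\int_\Xi\|\hat v\|^2\le2\pi C'^2(\beta_0/\beta)^{4r}$. Now let $r\to\infty$.

(ii) A contrast is spanned by eigenvectors of $M_0$ with eigenvalues above $d^2$. For finitely supported $f$, therefore, $|w_n\cdot f|\le d^{-2r}\|M_0^rf\|_2$. In the limit,

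$$|w\cdot f|\le(2\alpha)^{-2r}\|N_0^rf\|_2,$$

and by density this holds on $\ell^2$.

Take $f(u)=F(cu)k_\delta(u)$ with $c\omega+4\delta<\omega$. On its spectrum, the symbol $4\sin^2(\xi/2)$ stays strictly below $4\alpha^2$. Letting $r\to\infty$ gives $w\cdot f=0$. Finally let $c\uparrow1$ and $\delta\downarrow0$, using dominated convergence. $\square$

### 3.2 High-degree drift behaves as low-frequency drift

**Theorem 3.3 (Arcsine law for drift).** *Fix $\sigma:\mathbb Z\to\{\pm1\}$ with finitely many reversals. Let $\kappa_n$ belong to the pattern $\sigma(t-a)$ on $\{0,\dots,n\}$. If $\min(a,n-a)\to\infty$ and $d/2\rho\to\alpha\in(0,1)$, then, with $\omega=2\arcsin\alpha$,*

$$\kappa_n\longrightarrow\inf_{F\in B_\omega}\ \sup_{u\in\mathbb Z}|\sigma(u)-F(u)|.$$

*Proof.* Pass to a subsequence on which $\kappa_n$ converges. The best approximating polynomials are bounded by $2$ on the grid, so we may assume they converge pointwise to a sequence $f$.

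Multiply them by $W$ and apply Lemma 3.2(i) with $j=0$. The spectrum of $fk_\delta$ lies in $|\xi|\le2\arcsin(\alpha+2\delta)$. By (B3), the band-limited extensions of these sequences are uniformly bounded for small $\delta$. By (B1), $f$ extends to some $F\in B_\omega$. It satisfies $\sup_{\mathbb Z}|\sigma-F|\le\lim\kappa_n$.

For the reverse inequality, take optimal contrasts $w_n$ with partial sums $U_n$. Then

$$\kappa_n=\sum_uU_n(u)\,(\sigma(u)-\sigma(u+1)),$$

a sum over a fixed finite set. Pass to pointwise limits $w$ and $U$, so that $U(u)=c+\sum_{s\le u}w(s)$ for a constant $c$. Lemma 3.2(ii) gives $\sum w=0$. Hence $U\to c$ at both ends.

Summation by parts shows that $U_n$ annihilates polynomials of degree below $d$, including $W$ for small $\delta$. Thus $\sum Uk_\delta=0$. Dividing by $\sum k_\delta$ and letting $\delta\to0$ gives $c=0$. For every $F\in B_\omega$, it follows that

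$$\lim\kappa_n=w\cdot\sigma=w\cdot(\sigma-F)\le\sup_{\mathbb Z}|\sigma-F|.\qquad\square$$

### 3.3 The cheapest programme needs few reversals

When time has a price, the best design lies close to the edge $\alpha=1$. The same operator controls it there.

**Theorem 3.4 (Cube-root cost law).** *Fix three positive prices and $A_0>1$. As $d\to\infty$, the least cost of a programme on integer slots with $1/\kappa\le A_0$ is*

$$(c_{\rm read}+c_{\rm time})\,d+\Theta(d^{1/3}).$$

*Every least-cost programme has $\Theta(d^{1/3})$ reversals.*

*Proof.* Consider a programme with $k$ reversals and last slot $n=d+m$. Take an optimal contrast with $d+2$ nonzero weights and $\|w\|_1=1$. Its partial sums annihilate degrees below $d$, so their $d+1$ successive values alternate in sign. Each therefore has modulus at most $\|w\|_\infty$, and $\kappa\le2k\|w\|_\infty$.

Put $v_t=(-1)^tw_t$, extended by zero. Expanding squares gives

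$$\sum_t(t+1)(n-t)(v_{t+1}-v_t)^2+\sum_t(n-2t)^2v_t^2=n(n+2)\|v\|_2^2-\langle w,M_0w\rangle\le3mn\|v\|_2^2.$$

The inequality uses the eigenvalue bound $(d+1)(d+2)$. The first weight is of order $n^2$ on the middle half of the grid, and the second is of order $n^2$ elsewhere. Hence $\|\Delta v\|_2^2\le C(m/n)\|v\|_2^2$, and

$$\|v\|_\infty^2\le2\|v\|_2\|\Delta v\|_2\le C'\sqrt{m/n}\,\|v\|_\infty\|v\|_1.$$

Thus $\kappa=O(k\sqrt{m/n})$, and the requirement forces $k^2m=\Omega(d)$. The cost exceeds $(c_{\rm read}+c_{\rm time})d$ by at least $c_{\rm switch}k+c_{\rm time}m=\Omega(d^{1/3})$.

For the construction, take an odd $l\asymp d^{1/3}$. Put $n=d+2l$, $H=\sqrt{n/l}$ and $y=(t-n/2)/\sqrt{2ln}$. With $T_l$ the Chebyshev polynomial, set

$$w_t=(-1)^t\,\frac{\binom nt}{\binom n{\lfloor n/2\rfloor}}\left(\frac{T_l(y)}{ly}\right)^2 .$$

This is a contrast, since the $n$-th difference annihilates degree $d+2l-2$. The binomial ratio is $O(e^{-2ly^2})$, and $|T_l(y)|\le\max(1,2|y|)^l\le e^{ly^2}$. So $|w_t|=O(H^2/(t-n/2)^2)$ everywhere, while $|w_t|=\Omega(1)$ for $|t-n/2|\le H$.

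Use polarity $(-1)^t$ for $|t-n/2|\le CH$, and hold it constant on each side. Then $\kappa\ge1-O(1/C)$. Choose $C$ large and thin to $d+2$ readings. The excess cost is $O(d^{1/3})$.

An optimum thus has $k,m=O(d^{1/3})$ and $k^2m=\Omega(d)$. This proves the last claim. $\square$

## 4 The exact reach of a counting experiment

**Theorem 4.1 (Arcsine law for counting).** *Let $\min(a,n-a)\to\infty$ and $q/\rho\to\alpha$. For $\alpha<1$ put $\omega=2\arcsin\alpha$.*

*(i) Let $0\le\alpha<1$, and take any $q$-query algorithms with a fixed finite outcome set. Along a subsequence there is an $\omega$-response such that the probability of $y$, averaged over $|x|=a+u$, tends to $F_y(u)$ for all $y$ and all integers $u$.*

*(ii) Let $0<\alpha<1$. For every $\omega$-response there are $q$-query algorithms whose probability of $y$ tends to $F_y(u)$, for each fixed integer $u$, uniformly over $|x|=a+u$.*

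*(iii) If $\alpha>1$, there are $q$-query algorithms that report $|x|$ with probability tending to one, for each fixed $u$, uniformly over $|x|=a+u$.*

The bandwidth agrees with Theorem 3.3, but there is an extra condition. A drift is constrained only at the slots. A response must be a probability distribution at fractional counts too.

*Proof of (i).* Pass to a subsequence on which the averaged probabilities converge pointwise, with limits $f_y(u)$. For large $n$ we have $q<\rho\le n/2$. By (Q1), each probability equals $\|v_y(u)\|^2$, where the components of $v_y$ lie in spaces $\mathcal H_j(q)$. The components of $Wv_y$ lie in spaces $\mathcal H_j(q+4\delta\rho)$.

Choose $\delta$ so small that $\phi=\arcsin(\alpha+5\delta)<\pi/2$. For $\phi\le|\xi|\le\pi$, the point $e^{i\xi}$ is at distance at least $\sin\phi$ from the nonnegative real axis, hence from every $\lambda_j$. By Lemma 3.2(i), $Wv_y$ differs by $o(1)$ in $\ell^2$ from the samples of

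$$g_y(z)=\frac1{2\pi}\int_{-\phi}^{\phi}\widehat{Wv_y}(\xi)\,e^{i\xi z}\,d\xi .$$

The components of $g_y$ are real on $\mathbb R$. The sum of their squares belongs to $B_{2\phi}$, is nonnegative on $\mathbb R$, and is bounded there by $\|Wv_y\|_2^2=O(1)$. By (B1), a subsequence converges to a nonnegative $G_y\in B_{2\phi}$ that equals $k_\delta^2f_y$ on $\mathbb Z$.

Now $\sum_yG_y=k_\delta^2$ on $\mathbb Z$. Both sides have type below $\pi$, so (B3) extends the identity to $\mathbb R$. In particular $0\le G_y\le1$. Let $\delta\to0$ and apply (B1) again. $\square$

## 5 Build the experiment that attains the limit

Throughout this section $|x|=a+u$ with $u$ fixed. The procedures know $a$ but not $u$. Implied constants may depend on $u$ and on the fixed design parameters.

### 5.1 A ladder of deleted pairs

Define $\theta_j(u)\in(0,\pi)$ by $\cos\theta_j(u)=(b-a-2u)/(n-2j)$. The next lemma is a version of the walk in [7], which is built on the pair sampler of [8].

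**Lemma 5.1 (Ladder).** *There are unit vectors $|j\rangle$, depending on $x$ and supported on lists of $j$ disjoint unequal pairs, and a one-query unitary $G$ on a list and a coin, such that for $0\le j<\min(|x|,n-|x|)$,*

$$G|j,\uparrow\rangle=\cos\theta_j|j,\uparrow\rangle+\sin\theta_j|j+1,\downarrow\rangle,$$
$$G|j+1,\downarrow\rangle=-\sin\theta_j|j,\uparrow\rangle+\cos\theta_j|j+1,\downarrow\rangle .$$

*Proof.* Let $\ell$ be an ordered list of disjoint ordered pairs, with a nonempty set $I$ of unused indices. Let $e\in\mathbb C^I$ be the uniform unit vector. Define

$$V_\ell v=\langle e,v\rangle|\ell,\uparrow\rangle+\sum_{i\ne k\in I}\frac{v_i-v_k}{\sqrt{2|I|}}\,|\ell(i,k),\downarrow\rangle .$$

These maps are isometries with mutually orthogonal ranges. Let $O$ be the query on $\mathbb C^I$. Let $G$ act as $V_\ell\,O(2ee^*-1)V_\ell^*$ on each range, and as the identity elsewhere. This uses one query.

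Suppose $\ell$ consists of $j$ unequal pairs. Then $Oe=\cos\theta_j\,e+\sin\theta_j\,e'_\ell$ for a unit vector $e'_\ell\perp e$, and $O(2ee^*-1)$ rotates their plane by $\theta_j$. The vector $e'_\ell$ is constant on the zeros and on the ones, so $V_\ell e'_\ell$ appends only unequal pairs.

Let $|0\rangle$ be the empty list. Given $|j\rangle=\sum c_\ell|\ell\rangle$, define $|j+1,\downarrow\rangle=\sum c_\ell V_\ell e'_\ell$. $\square$

The level $j$ is the length of the list. We can measure it, or control gates on it, without reading the list. Differentiation gives

$$\partial_u\theta_j(u)=\frac1{\sqrt{(a+u-j)(b-u-j)}},\qquad\partial_j\theta_j(0)=-\frac{\cos\theta_j(0)}{\rho_j},\qquad\frac{d\rho_j}{dj}=-\frac1{\sin\theta_j(0)}. \tag{2}$$

### 5.2 Delete and measure with the same queries

Let $Z=\operatorname{diag}(1,-1)$ act on a control qubit.

**Lemma 5.2 (One block).** *Fix $c>0$ and $0<\delta<1/10$. Let $j\ge\sqrt a$, $\rho_j\ge c\rho$ and $\gamma\in[0,\pi/2]$. There is a procedure with $h\asymp\rho/a$ queries that replaces $|j\rangle$ by $|j'\rangle$, for a random observed $j'=j+O(1)$, and applies $e^{iXZ}$ to the control. The law of $(j',X)$ does not depend on the control state. For a known $\tau\ge0$ and all large $n$, uniformly in $j$ and $\gamma$,*

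$$|\mathbb E(\rho_j-\rho_{j'})-h\sin\gamma|\le4\delta h,\qquad|\rho_j\tau-h\cos\gamma|\le2\delta h, \tag{3}$$
$$\mathbb EX=u\tau+O(a^{-2}),\qquad\mathbb EX^2=O(a^{-2}). \tag{4}$$

*If $\gamma=\pi/2$, then $\tau=0$.*

*Proof.* **Scale.** Since $\rho_j\ge c\rho$, we have $a-j\ge c^2a$ and $b-j\ge c^2b$. Hence $\theta_j(0)\asymp\sqrt{a/b}$. Put $r=\lceil\delta/\theta_j(0)\rceil$ and $\vartheta=r\theta_j(0)$. Either $r=1$ or $\vartheta<2\delta$. In both cases,

$$r\asymp\rho/a,\qquad\delta\le\vartheta\le\pi/2,\qquad1-\delta\le\frac{\sin\vartheta}{r\sin\theta_j(0)}\le1. \tag{5}$$

For levels $i=j+O(1)$, (2) gives

$$r\theta_i(0)=\vartheta+O(a^{-1}),\qquad r\theta_i(u)-r\theta_i(0)=ru/\rho_j+O(a^{-2}). \tag{6}$$

**An ideal ladder.** First suppose that $G^r$ rotates every rung by $\vartheta$. Then $G^r=e^{\vartheta J}$, where

$$J=S\otimes|{\downarrow}\rangle\langle{\uparrow}|-S^{-1}\otimes|{\uparrow}\rangle\langle{\downarrow}|$$

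and $S$ raises the level.

Begin with $L_0$ preparation rounds. In each, apply $G^r$ with a fresh coin $\uparrow$, controlled by a fresh qubit in state $(|0\rangle+|1\rangle)/\sqrt2$. A state $\sum\psi_i|i\rangle$ with $\psi_i\ge0$ becomes $\sum|i\rangle\otimes\zeta_i$. The vectors $\zeta_i$ are real and known, and

$$\|\zeta_i\|^2=(1-p)\psi_i^2+p\psi_{i-1}^2,\qquad p=\tfrac12\sin^2\vartheta .$$

A level-controlled real rotation sends each $\zeta_i$ to $\|\zeta_i\|$ times a fixed basis vector.

After these rounds, $\psi^2$ is a shifted binomial distribution with parameters $L_0,p$. It is unimodal, so

$$s:=\langle\psi,S\psi\rangle\ge\sum_i\min(\psi_i^2,\psi_{i-1}^2)=1-\max_i\psi_i^2 .$$

By (5), we can choose $L_0$, depending only on $\delta$, so that $s\ge1-\delta$.

Next run $L=\lceil L_0/\delta\rceil$ working rounds. Each applies $G^r$ with a fresh coin $\chi$ satisfying

$$|\chi_\uparrow|^2-|\chi_\downarrow|^2=\sin\gamma\sin\vartheta,\qquad2\chi_\uparrow\overline{\chi_\downarrow}=\sin\gamma\cos\vartheta+i\cos\gamma .$$

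Such a unit vector exists because the squared moduli of the right sides sum to one. The shift commutes with every working round, so its expectation remains $s$. In each working round, therefore,

$$\langle J\rangle=is\cos\gamma .$$

A round conserves the level minus the indicator of $\downarrow$. If $\Psi$ is the state before the coin is added, the mean level rises by

$$\|(\sin\vartheta\,\chi_\uparrow S+\cos\vartheta\,\chi_\downarrow)\Psi\|^2-|\chi_\downarrow|^2=\sin\gamma\sin\vartheta\,(\sin^2\vartheta+s\cos^2\vartheta). \tag{7}$$

A preparation round raises the mean level by $p\le\sin\vartheta$. Its generator has expectation zero, because its coin is $\uparrow$.

**The actual ladder.** Keep all these gates and use the true $G^r$. This takes $h=(L_0+L)r$ queries and stays away from both ends of the ladder.

In the basis of levels and auxiliary qubits, the final state is a smooth unit-vector function of boundedly many rung angles. Its first two derivatives are bounded in terms of $L_0+L$. At the ideal point, its inner product with its derivative along a common increase of all angles is the sum of the generator expectations, namely $iLs\cos\gamma$.

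Let $\Psi^u$ be the actual coefficient vector. By (6) and Taylor's theorem, it is within $O(a^{-1})$ of the ideal one, and

$$\|\Psi^u-\Psi^0\|=O(a^{-1}),\qquad\operatorname{Im}\langle\Psi^0,\Psi^u\rangle=u\tau+O(a^{-2}),\qquad\tau:=\frac{Lrs\cos\gamma}{\rho_j}. \tag{8}$$

By (2), $\rho_j-\rho_{j'}=(j'-j)(1+O(a^{-1}))/\sin\theta_j(0)$. Combining this with (5), (7) and $L_0r\le\delta h$ proves (3).

**Preserving coherence.** Use the coin $\chi$ when $Z=1$ and $\bar\chi$ when $Z=-1$. Both branches share the same queries. Every other gate is real in the ladder basis, so the final vectors are $\Psi^u$ and $\overline{\Psi^u}$.

Measure the level and all auxiliary qubits. An outcome $o$ has probability $|\Psi^u_o|^2$ in both branches. It leaves the list in a ladder state and multiplies the two branches by opposite phases. Remove the known phases that would occur at $u=0$, taking $\arg0=0$. What remains is exactly $e^{iXZ}$, where

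$$X=\arg\Psi^u_o-\arg\Psi^0_o,\quad\text{reduced to }(-\pi,\pi].$$

Comparing $\Psi^u_o$ with the ray of argument $\arg\Psi^0_o$ gives $|\Psi^u_o|\,|X|\le\pi|\Psi^u_o-\Psi^0_o|$. Thus $\mathbb EX^2\le\pi^2\|\Psi^u-\Psi^0\|^2$. Moreover $\operatorname{Im}\langle\Psi^0,\Psi^u\rangle=\sum_o|\Psi^0_o||\Psi^u_o|\sin X$, so

$$|\mathbb EX-\operatorname{Im}\langle\Psi^0,\Psi^u\rangle|\le\mathbb E|X-\sin X|+\sum_o|\Psi^u_o|\,|X|\,|\Psi^u_o-\Psi^0_o|=O(a^{-2}).$$

Together with (8), this proves (4). $\square$

### 5.3 Steer along a straight line

**Proposition 5.3 (Steering).**

*(i) Let $0<\phi<\pi/2$ and $\liminf q/\rho>\sin\phi$. Take a fixed circuit consisting of input-independent unitaries and $K$ gates $e^{iu\phi Z/K}$. Its output distribution can be reproduced with $q$ queries and error $o(1)$.*

*(ii) For $0<c<1/3$, at most $\rho$ queries suffice to reach a level with $c\rho\le\rho_j\le3c\rho$, with probability $1-o(1)$.*

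*Proof.* First climb to $j_0=\lceil a^{2/3}\rceil$ by repeatedly applying $G^r$ with coin $\uparrow$ and measuring the coin. By (5) and (6), each attempt succeeds with probability bounded below. A budget of $O(rj_0)=o(\rho)$ queries therefore suffices with probability $1-o(1)$.

For (i), choose $\phi<\phi'<\pi/2$ with $\sin\phi'<\liminf q/\rho$, and put $c=\frac12\cos\phi'$. Let $\Phi$ and $Q$ be the running totals of $\tau$ and $h$. Run blocks with $\gamma=\phi'-\Phi$ until $\Phi\ge\phi$. Abort earlier if $j<j_0/2$, if $\rho_j<c\rho$, or if $Q\ge\rho_{j_0}\sin\phi'$. There are $O(a)$ blocks, and the query budget is respected on every input.

Put $z=\rho_je^{i\Phi}$. One block changes $z$ by

$$e^{i\Phi}(\rho_{j'}-\rho_j+i\rho_j\tau)+O(\rho/a^2).$$

By (3), the conditional mean of this change is within $7\delta h$ of

$$he^{i\Phi}(-\sin\gamma+i\cos\gamma)=ie^{i\phi'}h .$$

The increments are $O(\rho/a)$, so their martingale part has total variance $O(\rho^2/a)$. By Doob's inequality, with probability $1-o(1)$ we have, throughout the run,

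$$|z-\rho_{j_0}-ie^{i\phi'}Q|\le7\delta Q+\rho a^{-2/5}. \tag{9}$$

For small fixed $\delta$, this excludes all three aborts.

1. For $Q\le\rho_{j_0}\sin\phi'$, the point $\rho_{j_0}+ie^{i\phi'}Q$ has modulus at most $\rho_{j_0}-\frac12Q\sin\phi'$. Hence $\rho_j\le\rho_{j_0}+O(\rho a^{-2/5})$. Falling below level $j_0/2$ would require an increase of order $\rho a^{-1/3}$.
2. The line stays at distance at least $\rho_{j_0}\cos\phi'$ from the origin, so $\rho_j\ge c\rho$.
3. At $Q=\rho_{j_0}\sin\phi'$, the line reaches $\rho_{j_0}\cos\phi'\,e^{i\phi'}$. By (9), the argument $\Phi$ of $z$ cannot then still lie in $[0,\phi)$.

By (4) and Doob's inequality, all partial sums of $X-u\tau$ are simultaneously $o(1)$ in probability. Each $\tau$ is $O(1/a)$. Insert the circuit's unitaries when $\Phi$ first passes the successive multiples of $\phi/K$. The blocks between two insertions then implement $e^{i(u\phi/K+o(1))Z}$, which proves (i).

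For (ii), use $\gamma=\pi/2$, keep the first two abort rules, and stop when $Q\ge(1-2c)\rho$. The same argument gives (9) with $\phi'=\pi/2$ and $\Phi=0$. Take $\delta<c/8$. $\square$

### 5.4 Compile the desired response

*Proof of Theorem 4.1(ii).* For $c<1$ and a large period $P$, put

$$\tilde F_y(z)=\sum_{m\in\mathbb Z}F_y(c(z+mP))\,\operatorname{sinc}^2\!\big(\pi(z/P+m)\big).$$

The squared sinc factors sum to one. So this is a periodic response, and it tends pointwise to $F$ as $P\to\infty$ and $c\to1$. By Poisson summation, its frequencies are at most $c\omega+2\pi/P$, which we keep below $\omega$. By a diagonal argument, it suffices to realize each such $\tilde F$.

Put $\zeta=e^{2\pi iz/P}$. The Fejér–Riesz theorem gives $\tilde F_y=|v_y(\zeta)|^2$ for polynomials $v_y$ of degree at most $K$, where $0<2\pi K/P<\omega$. The vector $v(\zeta)$ has norm one on the circle. Its coefficients of degrees $0$ and $K$ are therefore orthogonal.

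Let $\Pi$ project onto the coefficient of degree $K$. Then $(\zeta^{-1}\Pi+1-\Pi)v$ is a unit-norm polynomial of degree below $K$. By induction,

$$v(\zeta)=\prod_{k=1}^K(\zeta\Pi_k+1-\Pi_k)\,v_*$$

for a constant unit vector $v_*$.

At $z=u$, each factor equals $e^{iu(\pi/P)(2\Pi_k-1)}$ up to a global phase. Implement it by computing $\Pi_k$ into the control qubit, applying $e^{iu(\pi/P)Z}$, and uncomputing. The total phase is $\phi=\pi K/P<\arcsin\alpha$, so Proposition 5.3(i) applies. Measuring $v$ gives the required distribution. The ladder dynamics depend on $x$ only through $|x|$. $\square$

*Proof of Theorem 4.1(iii).* Apply Proposition 5.3(ii), measure the list and delete its $j$ pairs. For large $n$, at most $2(a-j)$ ones remain among at most $2(b-j)$ positions. By (Q3), they can all be found with $O(\rho_j)=O(c\rho)$ queries, where the constant is absolute. Choose $c$ small enough to fit the budget, and add $j$ to the number found. $\square$

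## 6 Calibrate first, then make the decision

Theorem 4.1 needs a reference count within bounded distance of the truth. A short calibration supplies one.

### 6.1 Symmetric functions with a deep transition

Write $\langle t\rangle=\min(t,n-t)$ and $\rho(t)=\sqrt{t(n-t)}$. For nonconstant $f:\{0,\dots,n\}\to\{0,1\}$, let $\Gamma$ be the largest $\langle t\rangle$ with $f(t)\ne f(t+1)$.

Let $\omega_{\varepsilon,R}(t)$ be the least $\omega\le\pi$ for which some $\omega$-response satisfies $F_{f(t+u)}(u)\ge1-\varepsilon$ at all grid points with $|u|\le R$. Set it to $\pi$ if there is none. The minimum is attained by (B1). Define

$$\Lambda_{\varepsilon,R}(f)=\max_t\ \rho(t)\,\sin\frac{\omega_{\varepsilon,R}(t)}2 .$$

Each bandwidth depends only on at most $2R+1$ neighbouring values of $f$.

We need one consequence of (B2), applied to $2F-1$. If $F\in B_\omega$ takes values in $[0,1]$ and passes between the levels $\varepsilon$ and $1-\varepsilon$ within distance $k$, then

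$$k\omega\ge2\arcsin(1-2\varepsilon). \tag{10}$$

**Theorem 6.1 (Leading cost of a symmetric function).** *Fix $0<\varepsilon<1/2$ and $0<\delta<1$. There are $R$ and $\Gamma_0$ such that, for every $n$ and every $f$ with $\Gamma\ge\Gamma_0$, the function $x\mapsto f(|x|)$ satisfies*

$$Q_\varepsilon\ge(1-\delta)\Lambda_{\varepsilon,R}(f),\qquad Q_{\varepsilon+\delta}\le(1+\delta)\Lambda_{\varepsilon,R}(f).$$

*Proof.* Put $\rho_*=\rho(\Gamma)$. For $R\ge1$, (10) gives $\Lambda\ge(1-2\varepsilon)\rho_*$. Also $\rho(t)^2/\rho_*^2\le2\langle t\rangle/\Gamma$.

Suppose the lower bound fails for a fixed $R$ along a sequence with $\Gamma\to\infty$. Let $a$ attain the maximum in $\Lambda$. The two inequalities above force $\langle a\rangle\to\infty$. On a subsequence, the pattern around $a$ is fixed and $Q_\varepsilon/\rho(a)\to\alpha<\sin(\omega_{\varepsilon,R}(a)/2)$. Theorem 4.1(i) then gives a valid response of smaller bandwidth, a contradiction.

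For the upper bound, put $\nu=\delta(1-2\varepsilon)/4$ and $t=|x|$. Apply (Q2) with $\lceil\nu\rho_*\rceil$ queries and round the estimate to an integer $a$. For large $\Gamma$, except with probability $\delta/2$,

$$|a-t|\le C\sqrt{\langle t\rangle/\Gamma}+1,$$

where $C$ depends only on $\varepsilon$ and $\delta$. Set $R=\lceil2C+1\rceil$. The error is at most $R$ when $\langle t\rangle\le4\Gamma$, and at most $\langle t\rangle/4$ otherwise. There are three cases.

- If $\langle a\rangle>2\Gamma$, then $\langle t\rangle>\Gamma$. Output $f(a)$, since $f$ is constant on that range.
- If $\langle a\rangle\le\sqrt\Gamma$, find the minority positions by (Q3), using $o(\rho_*)$ queries.
- Otherwise $|a-t|\le R$ and $\rho(a)\le2\rho_*$. Realize an optimal response by Theorem 4.1(ii), or use part (iii) if the bandwidth is $\pi$. A budget of $\rho(a)(\sin(\omega_{\varepsilon,R}(a)/2)+\nu)$ suffices.

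There are finitely many local patterns, and Theorem 4.1 holds along every admissible sequence. Its additional error is therefore uniformly below $\delta/2$ for large $\Gamma$. The total cost is at most $\Lambda+4\nu\rho_*\le(1+\delta)\Lambda$. $\square$

### 6.2 Majority and the other thresholds share one constant

Let $\omega_\varepsilon$ be the least $\omega\le\pi$ for which some $F\in B_\omega$ satisfies

$$0\le F\le1\text{ on }\mathbb R,\qquad|F(u)-\mathbf 1_{u\ge0}|\le\varepsilon\text{ on }\mathbb Z. \tag{11}$$

Set $\omega_\varepsilon=\pi$ if there is none.

**Corollary 6.2 (Thresholds).** *Fix $0<\varepsilon<1/2$. If $\langle a\rangle\to\infty$, deciding whether $|x|\ge a$ has*

$$Q_\varepsilon=(1+o(1))\sqrt{a(n-a)}\,\sin(\omega_\varepsilon/2).$$

*For all sufficiently small $\varepsilon$, $\omega_\varepsilon=\pi$. Majority then needs $n/2+o(n)$ queries.*

*Proof.* The lower bound is Theorem 4.1(i). For the upper bound, note that windows containing no transition have bandwidth zero. If $\omega_\varepsilon=\pi$, Theorem 6.1 at error $\varepsilon/2$ finishes the proof. Otherwise, by the same theorem, it suffices to show that any small increase of bandwidth makes the error in (11) strictly smaller.

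Let $F$ satisfy (11) at $\omega_\varepsilon$, and take $0<\delta<\omega_\varepsilon$. Call a real point *active* if $F$ equals $0$ or $1$ there, or if it is an integer with error exactly $\varepsilon$. Active points form a discrete set.

By integrating a squared sinc, choose $s\in B_\delta$ increasing from $\varepsilon/2$ to $1-\varepsilon/2$. Choose inactive points $\pm R$ beyond which $s$ is within $\varepsilon/8$ of its limits. Add a constant smaller than $\varepsilon/8$ so that $s\ne F$ at every active point in $[-R,R]$.

Choose a polynomial $p$ of even degree $2m$, positive for $|z|\ge R$, such that $p(s-F)$ points into the allowed range at each of those active points. Put

$$P(z)=p(z)\big(\operatorname{sinc}^2(\nu z)+\operatorname{sinc}^2(\nu z+1)\big)^m,\qquad\nu>0,\quad2m\nu\le\delta .$$

The bracket is comparable to $1/(1+z^2)$. Hence $P\in B_\delta$, and $P$ has a positive lower bound on $|z|\ge R$.

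For small $\mu>0$, consider $F+\mu P(s-F)\in B_{\omega_\varepsilon+\delta}$. Outside $[-R,R]$, it is a convex combination of $F$ and $s$ whose error is uniformly below $\varepsilon$. Inside, it moves inward near each active point, and compactness gives slack elsewhere. It thus satisfies (11) with a smaller error.

Finally, suppose $\omega_\varepsilon<\pi$ for arbitrarily small $\varepsilon$. By (B1), some $F\in B_\pi$ satisfies (11) with error zero. Every integer is an extremum, so (B3) makes $F'$ a multiple of $\sin\pi z$. Then $F$ is periodic, which is impossible. $\square$

### 6.3 Three laws in closed form

**Corollary 6.3 (The exact count).** *Let $2q/n\to\alpha\in(0,1)$. The best worst-case probability of reporting $|x|$ with $q$ queries tends to $\frac1\pi\arcsin\alpha$.*

*Proof.* Put $\omega=2\arcsin\alpha$, and suppose the success probabilities tend to $s$ along a subsequence. Take $a=\lfloor n/2\rfloor$ and reduce the reported offset modulo $m$. Theorem 4.1(i) gives an $\omega$-response with $F_{u\bmod m}(u)\ge s$ for all $u$.

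Let $H$ be a subsequential limit of $N^{-1}\sum_{l=0}^{N-1}F_{l\bmod m}(z+l)$. Shifting the summation index shows that $H$ has period $m$ and $\sum_{i=0}^{m-1}H(z+i)=1$. So $H$ is a nonnegative trigonometric polynomial with mean $1/m$ and degree at most $K=\lfloor m\omega/2\pi\rfloor$. Fejér–Riesz and Cauchy–Schwarz give $s\le H(0)\le(K+1)/m$. Letting $m\to\infty$ yields $s\le\omega/2\pi$.

Conversely, fix $0<\alpha'<\alpha$ and $0<\nu<(\alpha-\alpha')/2$. By (Q2), $\nu n$ queries give an integer $a$ within a fixed distance $R$ of $|x|$, except with probability $\nu$. If $\langle a\rangle\le\sqrt n$, finish by (Q3). Otherwise take $m>2R$ and $K=\lfloor(m/\pi)\arcsin\alpha'\rfloor$, and realize the response

$$F_y(z)=\frac1{m(K+1)}\Big|\sum_{k=0}^Ke^{2\pi ik(z-y)/m}\Big|^2,\qquad y\in\mathbb Z/m\mathbb Z .$$

This takes at most $\alpha'n/2$ queries. It identifies the offset with limiting probability $(K+1)/m\ge(\arcsin\alpha')/\pi$. Let $\alpha'\uparrow\alpha$. $\square$

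An experiment confined to the bottom rung, such as amplitude estimation, has probabilities that are trigonometric polynomials of degree $2q$ in $\theta_0$. By (2), its limits are $2\alpha$-responses. The first half of the proof then gives the ceiling $\alpha/\pi$ in Table 1.

**Corollary 6.4 (Two nearby counts).** *Fix an integer $k\ge1$ and $0<\varepsilon<1/2$. If $\langle a\rangle\to\infty$, distinguishing $|x|=a$ from $|x|=a+k$ has*

$$Q_\varepsilon=(1+o(1))\sqrt{a(n-a)}\ \sin\frac{\arcsin(1-2\varepsilon)}k .$$

*Proof.* Theorem 4.1(i) and (10) give the lower bound. For the upper bound, apply Theorem 4.1(ii) to the response $\frac12(1\pm\sin(\omega(z-k/2)))$, with $\omega$ slightly above the value in (10). $\square$

**Corollary 6.5 (Listing all marked items).** *Suppose $|x|=a$ is known, $a\to\infty$, $a=o(n)$ and $q/\sqrt{an}\to\alpha$. The best worst-case probability of listing all ones tends to $0$ if $\alpha<1$, and to $1$ if $\alpha>1$.*

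*Proof.* For $\alpha>1$, run the algorithm of Theorem 4.1(iii) and query one member of each deleted pair. This adds at most $a=o(\rho)$ queries.

For $\alpha<1$, extend a listing algorithm by querying its proposed positions, and accept only if they are $a$ distinct ones. It never accepts when $|x|<a$. Its limiting acceptance function has type below $\pi$ and vanishes at all negative integers. By (B3), it vanishes at zero too. $\square$

Repeated Grover search uses about $\sum_{k\le a}\frac\pi4\sqrt{n/k}\sim\frac\pi2\sqrt{an}$ queries for this task.

## 7 Closest earlier work and what is borrowed

**Drift-rejecting design.** The model, its recovery radius and the reduction to $d+2$ readings come from [1]. Doiron [2] and Swanson and Schlamminger [3] study drift-cancelling comparisons with statistical errors. Theorems 3.3 and 3.4 treat the growing-degree regime of the bounded-error problem. Approximation at nearly full degree also appears, in a different formulation, in the work of Ivanisvili, Vershynin and Xie [20].

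**Discrete orthogonal polynomials.** The cutoff for $j=0$ corresponds to the known zero density and local sine kernel of discrete Chebyshev polynomials [12, 13]. Reading a local limit from a difference operator is a method of Borodin and Olshanski [14]. We apply it to uniform approximation, and then to all the spaces in Blekherman's decomposition at once.

**Counting and symmetric functions.** Paturi [5], Beals and coauthors [4], and Nayak and Wu [18] determine orders of growth. Sharp costs were known for particular tasks, including search [19], parity [4] and error-free thresholds [8]. Van Dam [17] recovers the whole input with $n/2+O(\sqrt n)$ queries.

The closest work is that of Deng and coauthors [7]. It contains the coherent walk on unequal pairs, its speed and the travel time $\sqrt{(a-j)(b-j)}$. For $a$ proportional to $n$, Theorem 4.1(iii) is essentially their result, with a weaker remainder. Our contributions to counting are parts (i) and (ii), the extension to sparse inputs, and the consequences in Section 6.

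**Coherence and signal processing.** Reusing a state whose shift expectation is conserved is Åberg's idea of catalytic coherence [15]. The periodization in Section 5.4 is Lewitan's classical device. The factorization that follows it is standard in quantum signal processing [16].

## 8 What is settled and what remains

The frequency $2\arcsin\alpha$ measures how well polynomial drift can imitate a polarity pattern. It is also the bandwidth that quantum queries can attain in counting. The optimal experiment shrinks its input as it measures, so later queries are more sensitive than earlier ones.

The limit theorems come without convergence rates. Errors are fixed, and only queries are charged. The critical budget $q/\rho\to1$ is not resolved here. Neither are functions, such as OR, whose transitions all stay within bounded distance of the ends. The threshold constant is characterized by (11), but we have no closed form for it at general error. The drift results assume known gain, and Theorem 3.4 gives the order of the second cost term without its constant.
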